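\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tmat}{\mathcal T_{\mathrm{mat}}}
\newcommand{\Oh}{\widehat O}
\newcommand{\op}{\mathrm{op}}
\newcommand{\LS}{M^{\mathrm{LS}}}
\newcommand{\Div}{\mathrm D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Long Steps for the Matrix Lee--Sidford Barrier\\ and Faster Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that solves dense semidefinite programs with $m\le n^{0.618}$ constraints and $n$-by-$n$ matrices to accuracy $\epsilon$ in $(n^{9/4}+n^2m^{5/4})\,n^{o(1)}\operatorname{polylog}(1/\epsilon)$ time. This improves the bound $n^{9/4}+n^2m^{3/2}$ of Song and Zhang. The algorithm applies to all $m\le n$, and it is polynomially faster than the previous solvers when $m=n^a$ with $1/6<a\le0.82$. It follows the central path of a regularized matrix Lee--Sidford barrier in about $m^{1/4}$ long steps instead of $\sqrt m$ short ones, and it computes each step from randomly sampled constraint matrices.
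\end{abstract}

\tableofcontents

\section{Introduction}
Semidefinite programs (SDPs) underlie the Goemans--Williamson algorithm~\cite{gw95} and the many relaxations modeled on it, and the cost of solving a general instance to high accuracy has been studied for over thirty years. An instance consists of symmetric $n\times n$ matrices $A_1,\ldots,A_m,C$ and a vector $b\in\R^m$. Its primal and dual problems are
\begin{gather}
 \max_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad\langle A_i,X\rangle=b_i\quad\forall i\in[m],\\
 \min_{y\in\R^m}\ b^\top y\quad\text{subject to}\quad S(y):=A(y)-C\succeq0,\qquad A(y):=\sum_iy_iA_i.
\end{gather}
A dense instance has size $mn^2$, and evaluating one slack $S(y)$ takes a pass over all of it.

Interior-point methods (IPMs) with the logarithmic barrier make $\widetilde O(\sqrt n)$ iterations~\cite{nn94}. Jiang, Kathuria, Lee, Padmanabhan and Song~\cite{jklps20} reduced the cost of an iteration to one pass and a few matrix products, and Huang, Jiang, Song, Tao and Zhang~\cite{hjstz22} gave a faster method for $m=\Theta(n^2)$. Cutting-plane methods make $\widetilde O(m)$ passes~\cite{lsw15,jlsw20}. Song and Zhang~\cite{sz26a} extended the Lee--Sidford barrier~\cite{ls19} to SDPs and obtained an IPM with $\widetilde O(\sqrt m)$ iterations. With the matrix multiplication bound $\omega\le9/4$~\cite{ope26,uzn26}, its running time for $m\le n$ is $n^{9/4}+n^2m^{3/2}$, up to subpolynomial factors. The second term is the cost of one pass per iteration.

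In a second paper~\cite{sz26b}, Song and Zhang showed that an iteration can cost less than a pass. That algorithm uses the logarithmic barrier and takes time $n^{11/4}+mn^{9/4}$ for $m\le n$, so it gives a gain only when $m>\sqrt n$. This leaves the following question.
\begin{quote}
\emph{Can an SDP with few constraints be solved for less than the cost of $\sqrt m$ passes over its input?}
\end{quote}
We show that the cost of about $m^{1/4}$ passes and one factorization is enough.

\subsection{Our results}
We keep the input assumptions and the output guarantee of~\cite{sz26a}. The $A_i$ are linearly independent and have trivial common kernel. The algorithm knows numbers $B\ge1$ and $\rho>0$ for which some dual optimum $y_*$ and some point $y_{\rm f}$, both unknown, satisfy
\begin{equation}\label{eq:assume}
 \|y_*\|_\infty,\|y_{\rm f}\|_\infty\le B,\qquad S(y_{\rm f})\succeq\rho I.
\end{equation}
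With $\mathrm{OPT}:=b^\top y_*$, it must return $y$ and an explicit $X\succeq0$ such that
\begin{equation}\label{eq:output}
 S(y)\succ0,\qquad b^\top y\le\mathrm{OPT}+\epsilon,\qquad
 \sum_i|\langle A_i,X\rangle-b_i|\le\epsilon,\qquad\langle C,X\rangle\ge\mathrm{OPT}-\epsilon.
\end{equation}

\begin{theorem}[Long-step SDP algorithm; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $m\le n^{(\sqrt5-1)/2}$. For every fixed $\zeta>0$, a randomized algorithm achieves~\eqref{eq:output} with high probability in time
\[
 \widetilde O\bigl(n^{9/4+\zeta}+n^{2+\zeta}m^{5/4}\bigr).
\]
\end{theorem}
Here $\widetilde O$ hides polylogarithmic factors in $n$, $1/\epsilon$, $B$, $\rho$, $1/\rho$ and the size of the entries. Theorem~\ref{thm:main} gives a bound for every $m\le n$.

\subsection{Comparison of running times}
Table~\ref{tab:compare} lists the exponents of the running times for $m=n^a$. Our exponent is smaller than that of~\cite{sz26a} for every $1/6<a<1$, and it is smaller than all previous exponents for $1/6<a\le0.82$. At $m=\sqrt n$, the time drops from $n^{11/4}$ to $n^{21/8}$. The range in which the whole solver runs in matrix multiplication time grows from $m\le n^{1/6}$ to $m\le n^{1/5}$. For $a\ge0.83$, the algorithm of~\cite{sz26b} is faster than ours.

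\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llccccc@{}}
\toprule
Reference & Total cost & $a=1/5$ & $1/3$ & $1/2$ & $3/5$ & $3/4$\\
\midrule
\cite{lsw15,jlsw20} & $m(mn^2+n^{9/4})$ & 2.45 & 2.667 & 3 & 3.2 & 3.5\\
\cite{jklps20} & $\sqrt n(mn^2+n^{9/4})$ & 2.75 & 2.834 & 3 & 3.1 & 3.25\\
\cite{sz26a} & $n^{9/4}+n^2m^{3/2}$ & 2.3 & 2.5 & 2.75 & 2.9 & 3.125\\
\cite{sz26b} & $n^{11/4}+mn^{9/4}$ & 2.75 & 2.75 & 2.75 & 2.85 & 3\\
\midrule
This work & $n^{9/4}+n^2m^{5/4}$ for $a\le0.618$ & \textbf{2.25} & \textbf{2.417} & \textbf{2.625} & \textbf{2.75} & \textbf{2.957}\\
\bottomrule
\end{tabular}
\caption{Exponents of $n$ in the running times for $m=n^a$, rounded up.}
\label{tab:compare}
\end{table}

\subsection{Technical overview}
The barrier, the computation of its weight, the auxiliary SDP and the primal recovery are taken from~\cite{sz26a}. Our contribution is a different way to follow the central path. Write $B_h=S(y)^{-1/2}A(h)S(y)^{-1/2}$ for the relative change of the slack along a step $h$.

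\paragraph{Sampling whole constraint matrices.} The optimal weight $G=LL^\top$ of the barrier gives a basis $V_a=B_{Le_a}$ with $\sum_aV_a^2\preceq3I$. A step $h=Lz$ has $B_h=\sum_az_aV_a$. After a random rotation of the basis, $\widetilde O(\|z\|_2^2)$ sampled terms approximate this sum to constant error in operator norm. For the price of one pass we can therefore explore a ball of local radius $\sqrt m$. Multiplying the path parameter by $1+\gamma$ moves the central point by local distance $\widetilde O(1+m\gamma^2)$, which suggests $\gamma\approx m^{-1/4}$.

The idea of working with a sampled slack between exact passes appears in~\cite{sz26b}, where matrix entries are sampled. We sample the constraint index instead. This commutes with the congruence by $S(y)^{-1/2}$, so we never pay $mn^{9/4}$ to normalize the constraints. Sampled linear maps are also a standard tool for matrix games~\cite{gk95,cjst19,cjjs24}. Jiang, Kyng and Z\"ocklein~\cite{jkz26} recently computed long IPM steps for linear programs by a randomized first-order method.

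\paragraph{A model of the barrier.} Even one gradient of the barrier costs a pass. We therefore freeze its gradient matrix $M$ and minimize
\[
 \mu(h)=c^\top h-\tr[MB_h(I+B_h)^{-1}].
\]
We show that this model predicts the decrease of the penalized objective up to logarithmic factors, even far outside the Dikin ellipsoid. We minimize it by a variant of accelerated stochastic approximation~\cite{lan12}, in which the sampled slack is a second variable of a jointly convex function.

\paragraph{From approximate minimization to centering.} Model steps reduce the objective gap geometrically. They may also push the point towards the boundary, which increases the radius that must be explored. We stop them once the gap has dropped from $r$ to $r/\Lambda$, where $\Lambda=n^\zeta$, so that the radius grows by only $\Lambda^{O(1)}$. The current point is then nearly central for some objective $c'$. We split the segment from $c'$ to the target $c$ into $O(\log n)$ pieces whose endpoint centers have symmetrized Bregman divergence at most $r/\Lambda$, and we treat these pieces recursively. The recursion has constant depth. This divergence was used to analyze IPMs by Permenter~\cite{per23}, and the Riemannian distance that it controls was studied by Nesterov and Todd~\cite{nt02}.

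\paragraph{Maintaining the coordinates.} Factoring the slack and changing the basis of the constraints at every step would be too slow. We maintain both by low-rank corrections on a binary schedule, in the spirit of~\cite{jklps20,lv21,hjstz22}.

\subsection{Organization}
Section~\ref{sec:main} states the main theorem and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:model} develops the model. Section~\ref{sec:alg} gives the algorithm and the guarantees of its three components, from which Section~\ref{sec:correct} derives correctness. Sections~\ref{sec:sketch}--\ref{sec:frame} implement the components, and Section~\ref{sec:together} completes the proof.

\section{The main algorithmic result}\label{sec:main}
As in~\cite{sz26a}, we count exact real operations, comparisons, square roots and Gaussian samples. Random signs and uniform real numbers can be generated from these. The input scale is
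\[
 \kappa:=2+m+n+B+\Bigl(\sum_i\|A_i\|_F^2\Bigr)^{1/2}+\|C\|_F+\|b\|_1+\rho+\rho^{-1}+\epsilon^{-1}.
\]
Let $\xi(a):=0$ for $a\le(\sqrt5-1)/2$, and let $\xi(a):=(a^2+a-1)^2/(4a(1+a))$ otherwise.

\begin{theorem}[Long-step SDP solver]\label{thm:main}
Let $m=n^a$ with $0\le a\le1$. Assume that the $A_i$ are linearly independent, that $\bigcap_i\ker A_i=\{0\}$, and that~\eqref{eq:assume} holds. For every fixed $\zeta>0$ there is a randomized algorithm that, given $0<\epsilon\le1$ and $0<\beta<1/10$, returns $y$ and $X\succeq0$ satisfying~\eqref{eq:output} with probability at least $1-\beta$. It uses
\[
 O_\zeta\Bigl(n^\zeta\bigl(n^{9/4}+n^{2+\xi(a)}m^{5/4}+nm^{5/2}\bigr)\log^{O(1)}(\kappa/\beta)\Bigr)
\]
operations.
\end{theorem}
Theorem~\ref{thm:informal} follows because $nm^{5/2}\le n^2m^{5/4}$ for $a\le4/5$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and conventions}
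Until Section~\ref{sec:together}, we assume that $\Omega:=\{y:S(y)\succ0\}$ is nonempty and bounded. A \emph{whitener} of $S\succ0$ is a matrix $J$ with $JSJ^\top=I$. Given one, we write $B_h:=JA(h)J^\top$ and $B_i:=B_{e_i}$. A \emph{rough whitener} satisfies $\frac12I\preceq JSJ^\top\preceq2I$. We use the metric $\dist(S,S'):=\|\log(S^{-1/2}S'S^{-1/2})\|_F$, which is at most the length $\int\|S_u^{-1/2}(\partial_uS_u)S_u^{-1/2}\|_F\,du$ of any path from $S$ to $S'$.

Fix $0<\zeta\le1/100$ and a large absolute constant $C_0$, and put
\[
 \Lambda:=n^\zeta,\qquad\ell:=\lceil C_0\log(\kappa/\beta)\rceil.
\]
We assume that $n$ is large in terms of $\zeta$ and that $\ell\le n$. In the remaining cases, Theorem~\ref{thm:main} already follows from~\cite[Theorem~17.1]{sz26a}. In particular, $\Lambda$ exceeds every absolute constant and every factor $(\log n)^{O(1/\zeta)}$ below. The notation $\Oh$ hides factors $(\Lambda\ell)^{O(1)}$ with an absolute exponent, and we rescale $\zeta$ at the end. \emph{With high probability} means with failure probability at most $(n\ell)^{O(1)}e^{-\ell}$. An error is \emph{negligible} if it is at most $n^{O(1)-C_0}$, where the $O(1)$ does not depend on $C_0$.

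\subsection{Rectangular matrix multiplication}
Let $\Tmat(p,q,r)$ be the cost of multiplying a $p\times q$ matrix by a $q\times r$ matrix, and let $\omega(\cdot,\cdot,\cdot)$ be its exponent. A \emph{block operation} multiplies a matrix with $m$ columns by all of $B_{Le_1},\ldots,B_{Le_m}$ for a given $L\in\R^{m\times m}$, or applies the adjoint map. Multiplying in turn by $J^\top$, the $A_i$, $J$ and $L$ does this in time $O(\mathcal C)$, where
\[
 \mathcal C:=\Tmat(mn,n,m)+\Tmat(n,n,m^2)+\Tmat(m,m,mn)\ge mn^2.
\]

\begin{fact}[Multiplication bounds]\label{fact:mm}
For $m=n^a\le n$ and $k\le d\le n$,
\[
 \mathcal C=\Oh(mn^{2+\xi(a)}),\qquad\Tmat(d,d,k)=\Oh(d^2+d^{7/4}k^{1/2}),\qquad\Tmat(n,n,m)=\Oh(n^2m^{1/4}).
\]
\end{fact}
\begin{proof}
For $x\ge y\ge z\ge0$, \cite[Theorem~1.1]{uzn26} states that $\omega(x,y,z)=x+y$ if $z\le xy/(x+y)$, and that otherwise $\omega(x,y,z)\le\frac{x+y+z}2+\frac14(\frac{xy}z+\frac{xz}y+\frac{yz}x)$. Substitution gives $\omega(1+a,1,a)\le2+a+\xi(a)$. Since $\omega$ is symmetric, monotone and convex~\cite{lr83}, the same bound holds for $\omega(1,1,2a)$ and $\omega(a,a,1+a)$. The second claim interpolates between $\omega(1,1,1/2)=2$ and $\omega(1,1,1)\le9/4$, and the third uses blocks of order $m$. Rounding exponents up to multiples of $\zeta$ makes these bounds uniform in the shape.
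\end{proof}

\subsection{Local norms and self-concordance}
Let $F$ be a $\nu$-self-concordant barrier for $\Omega$. We write $\|\cdot\|_y$ and $\|\cdot\|_{y,*}$ for the norms given by $\nabla^2F(y)$ and its inverse, and $d_F$ for the induced Riemannian distance. For $c\in\R^m$, let $f_c(y):=F(y)+c^\top y$ and let $y_c$ be its minimizer. The gap, the decrement and the divergence are
\[
 \Delta_c(y):=f_c(y)-f_c(y_c),\quad\lambda_c(y):=\|\nabla f_c(y)\|_{y,*},\quad\Div(y,z):=\langle\nabla F(y)-\nabla F(z),y-z\rangle.
\]
Note that $\Div(y_c,y_{c'})=(c'-c)^\top(y_c-y_{c'})$.

\begin{fact}[Self-concordance estimates]\label{fact:sc}\leavevmode
\begin{itemize}
\item[(a)] Both $x=\lambda_c(y)$ and $x=\|y-y_c\|_{y_c}$ satisfy $x-\log(1+x)\le\Delta_c(y)$, and hence $x\le2\Delta_c(y)+2$.
\item[(b)] If $\lambda_c(y)\le1/100$, then the local norms at $y$ and $y_c$ agree within a factor $1.02$, and $y-y_c$ has length at most $1/50$ in both. If $\lambda_{tc}(y)\le1/100$, then $c^\top y\le\inf_{z\in\Omega}c^\top z+2\nu/t$.
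\item[(c)] If $\|z-y\|_y\le1/50$, then $\Delta_c(z)\le1.1\Delta_c(y)+0.1$.
\item[(d)] We have $\|z-y\|_y\le\Div(y,z)+1$, $\ \Delta_c(y)\le\Div(y,y_c)$, and $d_F(y,z)\le\Div(y,z)^{1/2}$.
\item[(e)] For $t,t'>0$, $\ \Div(y_{tc},y_{t'c})\le\nu(t-t')^2/(tt')$.
\end{itemize}
\end{fact}
\begin{proof}
Parts (a), (b) and the first claim of (d) are standard~\cite[Chapter~5]{nes18}. Part (c) follows from (a) and $f_c(z)\le f_c(y)+\lambda_c(y)/50+1/50^2$. The second claim of (d) is convexity. The third follows from the Cauchy--Schwarz inequality and $\Div(y,z)=\int_0^1\|z-y\|_{y+u(z-y)}^2\,du$. For (e), integrate $-\partial_t(c^\top y_{tc})=\|c\|_{y_{tc},*}^2\le\nu/t^2$.
\end{proof}

\subsection{The matrix Lee--Sidford barrier}
Let $s:=2\lceil\log(2mn)\rceil$ and $\alpha:=10^6s^2$. For $S\succ0$ with whitener $J$, define
\[
 \mathcal L_S(G):=\sum_{i,j}G_{ij}B_iB_j,\qquad\varphi(S):=\frac12\min_{G\succ0}\Bigl\{\frac1s\tr[\mathcal L_S(G)^s]-\log\det G-m\Bigr\}.
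\]
Let $G_*(S)$ be the minimizer, and put $\varphi_J(Z):=\varphi(J^{-1}ZJ^{-\top})$. Since $\mathcal L_S(LL^\top)=\sum_aB_{Le_a}^2$, the map $\mathcal L_S$ is monotone, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sos}
 \|B_h\|_\op^2\le\|\mathcal L_S(LL^\top)\|_\op\,\|L^{-1}h\|_2^2.
\end{equation}

\begin{fact}[{\cite[Theorem~2.1 and Lemmas~5.3, 5.6, 5.7, 10.7]{sz26a}}]\label{fact:ls}
The function $\alpha\varphi(S(y))$ is a self-concordant barrier for $\Omega$. For every $S\succ0$ with whitener $J$, there is $\LS\succ0$ of trace $m$ such that the following hold for all symmetric $T$ and all $h$. Write $v:=\tr[\LS T^2]$.
\begin{itemize}
\item[(a)] $\nabla\varphi_J(I)[T]=-\tr[\LS T]$ and $v\le\nabla^2\varphi_J(I)[T,T]\le(2s+1)v$.
\item[(b)] The derivative $\dot G_*$ in the whitened direction $T$ obeys $\|G_*^{-1/2}\dot G_*G_*^{-1/2}\|_F^2\le6\nabla^2\varphi_J(I)[T,T]$.
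\item[(c)] $\mathcal L_S(G_*)\preceq3I$, $\ \|B_h\|_\op^2\le9\tr[\LS B_h^2]$, and $h^\top G_*^{-1}h=O(\tr[\LS B_h^2])$.
\item[(d)] Freezing $G$ at $G_*(S)$ gives a smooth convex function $u(t)\ge\varphi_J(e^{tT})$, with equality at $t=0$, such that $u''(0)\le2sv$ and $|u'''|\le20s\|T\|_\op u''$.
\end{itemize}
\end{fact}

\begin{fact}[{\cite[Lemmas~10.1, 11.4, 11.5, 11.9]{sz26a}}]\label{fact:weight}
Let $J$ be a whitener of $S$ and let $0<\eta\le1/(\alpha s)$. With high probability one can compute $G$ with $\dist(G,G_*(S))=O(\sqrt\eta)$, and an implicit symmetric matrix $\mathcal F$ of order $(m+1)n$ with $\|\mathcal F-\mathcal F_*\|_F^2\le s\eta$. Here $\mathcal F_*$ satisfies
\[
 \langle\mathcal F_*,(I_{m+1}\otimes X)\mathcal F_*\rangle=\tr[\LS X]\qquad\text{for all symmetric }X.
\]
The computation costs $\Oh(\mathcal C/\eta)$, and applying $\mathcal F$ to $m$ columns costs $\Oh(\mathcal C)$. Both access $J$ only through block operations.
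\end{fact}
The bounds in~\cite{sz26a} contain a further term $n^\omega$ for factoring $S$, which is absent here because $J$ is given.

\subsection{Gaussian sketches and matrix concentration}
\begin{fact}\label{fact:conc}\leavevmode
\begin{itemize}
\item[(a)] \cite[Corollary~10.9]{hmt11} Let $k\ge\ell$, and let $\Pi$ project onto the range of $E\mathsf G$, where $\mathsf G$ is Gaussian with $2k$ columns. With high probability, $\|(I-\Pi)E\|_\op=O(\|E\|_F/\sqrt k)$.
\item[(b)] \cite[Lemma~7.6]{sz26a} For symmetric $H$ and independent standard Gaussian $z_1,\ldots,z_k$, we have $|\frac1k\sum_jz_j^\top Hz_j-\tr H|=O(\sqrt{x/k}\,\|H\|_F+(x/k)\|H\|_\op)$ except with probability $2e^{-x}$.
\item[(c)] \cite[Theorem~7.1]{tro12} If symmetric $n\times n$ martingale differences satisfy $D_j^2\preceq H_j^2$ for fixed $H_j$, then $\Pr[\|\sum_jD_j\|_\op\ge x]\le2n\exp(-x^2/(8\|\sum_jH_j^2\|_\op))$.
\end{itemize}
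\end{fact}

\section{A regularized barrier and its model}\label{sec:model}
From now on, we use the barrier
\[
 F(y):=\alpha\varphi(S(y))-\frac mn\log\det S(y),\qquad\nu:=(\alpha+1)m.
\]
The second term limits the motion of the slack in directions of small weight. At a point $y$ with whitener $J$, let $M:=\alpha\LS+\frac mnI$ and $Q[h]:=\tr[MB_h^2]$.

\begin{lemma}[Barrier properties]\label{lem:barrier}
The function $F$ is a $\nu$-self-concordant barrier. It satisfies
\begin{gather}
 \tr M=\nu,\quad\nabla F(y)[h]=-\tr[MB_h],\quad\tfrac\alpha9\|B_h\|_\op^2\le Q[h]\le\|h\|_y^2\le(2s+1)Q[h],\label{eq:barrier}\\
 \dist(S(y),S(z))\le\sqrt{n/m}\,d_F(y,z),\qquad\dist\bigl(G_*(S(y)),G_*(S(z))\bigr)\le d_F(y,z).\label{eq:motion}
\end{gather}
\end{lemma}
\begin{proof}
Fact~\ref{fact:ls}(a) and (c) give~\eqref{eq:barrier}, and then $\tr[MB_h]^2\le\nu Q[h]$ gives the parameter. Let $v_1$ and $v_2=\frac mn\|B_h\|_F^2$ be the second derivatives of the two terms of $F$ along $h$. Since $\|B_h\|_\op\le\sqrt{v_1}$, the third derivative is at most $2v_1^{3/2}+2\sqrt{v_1}\,v_2\le2(v_1+v_2)^{3/2}$ in absolute value. For~\eqref{eq:motion}, integrate $v_2\le\|h\|_y^2$ and Fact~\ref{fact:ls}(b) along a path.
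\end{proof}

Let $\mathsf f(Z):=\alpha\varphi_J(Z)-\frac mn\log\det Z$, so that $F(y+h)-F(y)=\mathsf f(I+B_h)-\mathsf f(I)$. The next lemma bounds $\mathsf f$ on both sides using only the matrix $M$ at $y$.

\begin{lemma}[Bounds along exponential curves]\label{lem:exp}
The function $\mathsf f$ is nonincreasing in the semidefinite order. Every symmetric $T$ satisfies $\mathsf f(e^T)\ge\mathsf f(I)-\tr[MT]$. If $\|T\|_\op\le1/(40s)$, then also $\mathsf f(e^T)\le\mathsf f(I)-\tr[MT]+2s\tr[MT^2]$.
\end{lemma}
\begin{proof}
The gradient of $\mathsf f$ is negative definite everywhere, which gives monotonicity. Since $\log\det e^T=\tr T$, the two inequalities need only be proved for $\varphi_J$ and $\LS$. Apply Fact~\ref{fact:ls}(a) with the whitener $e^{-tT/2}J$. It shows that the second derivative of $t\mapsto\varphi_J(e^{tT})$, which has the form $\nabla^2\varphi[T,T]-\tr[\LS T^2]$, is nonnegative for every $t$. This gives the lower bound. For the upper bound, Fact~\ref{fact:ls}(d) gives $u'(0)=-\tr[\LS T]$ and $u''\le e^{1/2}u''(0)\le4sv$ on $[0,1]$.
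\end{proof}

Fix an objective $c$. For $B_h\succ-I$, define
\begin{equation}\label{eq:model}
 X_h:=B_h(I+B_h)^{-1},\qquad\mu(h):=c^\top h-\tr[MX_h],\qquad\chi(h):=\tr[MX_h^2].
\end{equation}
We use the step sizes $\theta:=1/(50s)$ and $\sigma:=1/(2+\log(n+1))\le1/100$.

\begin{lemma}[The model]\label{lem:model}\leavevmode
\begin{itemize}
\item[(a)] If $B_h\succeq-\frac12I$, then $\|X_h\|_\op\le1$ and $\Delta_c(y+\theta h)\le\Delta_c(y)+\theta(\mu(h)-\chi(h)/8)$. In particular, $\chi(h)\le8\mu(h)+8\Delta_c(y)/\theta$.
\item[(b)] If $d:=y_c-y$ satisfies $B_d\preceq nI$, then $\mu(\sigma d)\le-\sigma\Delta_c(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Each part applies Lemma~\ref{lem:exp} after a scalar inequality for the eigenvalues of one matrix.

\emph{Part (a).} The spectrum of $X:=X_h$ lies in $[-1,1)$, so $B_h=X+X^2(I-X)^{-1}\succeq X+X^2/2$. Let $T:=\theta(X+X^2/4)$. Then $T^2\preceq\frac{25}{16}\theta^2X^2$, $\|T\|_\op\le1/(40s)$, and
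\[
 e^T\preceq I+T+T^2\preceq I+\theta(X+X^2/2)\preceq I+\theta B_h.
\]
Monotonicity and the upper bound of Lemma~\ref{lem:exp} give
\[
 F(y+\theta h)-F(y)\le-\theta\tr[MX]-\tfrac\theta4\chi(h)+\tfrac\theta{16}\chi(h).
\]
Adding $\theta c^\top h$ proves the descent bound. The last claim follows from $\Delta_c(y+\theta h)\ge0$.

\emph{Part (b).} We claim that $w:=\log(1+x)$ satisfies $w\le x/(1+\sigma x)$ for $-1<x\le n$. If $x\le0$, then $w\le x/(1+x/2)\le x/(1+\sigma x)$. If $x>0$, then $x\ge w+w^2/2$, and so $1/w-1/x\ge1/(2+w)\ge\sigma$. Hence $X_{\sigma d}\succeq\sigma T$ for $T:=\log(I+B_d)$. The lower bound of Lemma~\ref{lem:exp} gives
\[
 \mu(\sigma d)\le\sigma(c^\top d-\tr[MT])\le\sigma(c^\top d+F(y_c)-F(y))=-\sigma\Delta_c(y).\qedhere
\]
\end{proof}

\section{The algorithm and its data structures}\label{sec:alg}
\subsection{Frames and centering}
At every point that it visits, the algorithm stores the following data. Here $C_1\ge1$ is an absolute constant.

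\begin{definition}[Frame]
A \emph{frame} at $y$ consists of $S(y)$, an explicit rough whitener of $S(y)$, an invertible $L\in\R^{m\times m}$, and the matrices $A(Le_1),\ldots,A(Le_m)$, where
\begin{equation}\label{eq:frame}
 \mathcal L_{S(y)}(LL^\top)\preceq I,\qquad\|L^{-1}h\|_2\le C_1\|h\|_y\quad\text{for all }h.
\end{equation}
\end{definition}

A rough whitener $\widetilde J$ determines the whitener $J:=\Sigma^{-1/2}\widetilde J$, where $\Sigma:=\widetilde JS(y)\widetilde J^\top$. The symbols $B_h$, $M$ and $X_h$ always refer to this $J$, which is never formed. The algorithm replaces $\Sigma^{-1/2}$ by a polynomial of degree $O(\log n)$ in $\Sigma$, as in~\cite[Lemma~7.5]{sz26a}. It thus multiplies by $\widehat J=\mathsf KJ$, where $\mathsf K$ is symmetric and $\|\mathsf K-I\|_\op\le n^{-C_0}$, at cost $\Oh(\Tmat(n,n,k))$ for $k$ columns.

Algorithm~\ref{alg:center} performs one long step. Its parameters are
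\[
 \Gamma:=\Lambda^{13},\qquad N_{\rm s}:=\Bigl\lceil\frac{2\log\Lambda}{\theta\sigma}\Bigr\rceil,\qquad N_{\rm d}:=\lceil3\log_2n\rceil,\qquad j_{\max}:=\lceil\log_\Lambda\sqrt m\rceil.
\]
It is called with $0\le j\le j_{\max}$. Throughout, the \emph{budget} $r$ satisfies $1\le r\le\Lambda\sqrt m$ unless another range is stated.

\begin{algorithm}[ht]
\caption{Recursive centering}\label{alg:center}
\begin{algorithmic}[1]
\Procedure{Center}{$y,c,j$} \Comment{Theorem~\ref{thm:center}}
\State $r\gets\Lambda^j$ and $\varrho\gets3C_1r$.
\State Keep $L$ and the matrices $A(Le_a)$ of the frame at $y$ for the following loop.
\For{$k=1,\ldots,N_{\rm s}$}
 \State $h\gets\Call{Step}{y,c,L,r,\varrho}$. \Comment{Theorem~\ref{thm:step}}
 \State $y\gets y+\theta h$ and $\varrho\gets(1+2\theta\sigma)\varrho$.
 \State Compute a frame at $y$. \Comment{Theorem~\ref{thm:frame}}
\EndFor
\If{$j\ge1$}
 \State $c'\gets-\widehat g$, where $\|\widehat g-\nabla F(y)\|_{y,*}\le1/100$. \Comment{Theorem~\ref{thm:sketch}}
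 \For{$u=1/2,1/4,\ldots,2^{-N_{\rm d}},0$}
  \State $y\gets\Call{Center}{y,\,c+u(c'-c),\,j-1}$.
 \EndFor
\EndIf
\State \Return $y$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of the components}
Each of the following guarantees holds with high probability, conditionally on the preceding history.

\begin{theorem}[Sketch of the gradient matrix]\label{thm:sketch}
Let $0<\delta\le1/100$ with $1/\delta=\Oh(1)$. Given $S(y)$ and a rough whitener, one can compute in time $\Oh(\mathcal C)$ a weight $G$ with $\dist(G,G_*(S(y)))\le1$ and a matrix $U$ with $n$ rows and $\Oh(m/\sqrt r)$ columns such that
\begin{equation}\label{eq:sketch}
 |\tr[(UU^\top-M)X]|\le\delta(\tr[MX^2]+r)\qquad\text{for all }X\in\mathcal X.
\end{equation}
Here $\mathcal X$ consists of $I$, the matrices $B_h,B_h^2$ with $\|B_h\|_\op\le1$, and the matrices $X_h,X_h^2$ with $-\frac12I\preceq B_h\preceq n^2I$.
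\end{theorem}

Take $r=1$ and $\delta=10^{-3}$, and put $\widehat g_i:=-\tr[U^\top B_iU]$. A direction with $Q[h]=1$ has $\|B_h\|_\op\le1$, so~\eqref{eq:sketch} and~\eqref{eq:barrier} give
\begin{equation}\label{eq:gradient}
 \|\widehat g-\nabla F(y)\|_{y,*}\le0.002,\qquad0.99\,Q[h]\le\|B_hU\|_F^2\le1.01\,Q[h],\qquad\|U\|_F^2\le2\nu.
\end{equation}
Computing $\widehat g$ with $\widehat J$ takes time $\Oh(\mathcal C)$ and adds a negligible error.

\begin{theorem}[One model step]\label{thm:step}
Suppose that we are given $S(y)$, a rough whitener, an invertible $L$ with the matrices $A(Le_a)$, and a number $r\le\varrho\le\Gamma r$, such that
\[
 \mathcal L_{S(y)}(LL^\top)\preceq\Gamma^2I,\qquad\Delta_c(y)\le2r,\qquad\|L^{-1}(y_c-y)\|_2\le\varrho.
\]
In time $\Oh(\mathcal C+nm^{9/4})$, the procedure \textnormal{\textsc{Step}} returns $h$ with
\[
 \|L^{-1}h\|_2\le2\sigma\varrho,\qquad B_h\succeq-5\sigma I,\qquad\Delta_c(y+\theta h)\le(1-\theta\sigma)\Delta_c(y)+\theta\sigma r/\Lambda^2.
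\]
\end{theorem}

\begin{theorem}[Frame maintenance]\label{thm:frame}
Let $y_0,\ldots,y_N\in\Omega$ be revealed one at a time, possibly adaptively. Suppose that bounds $N=\Oh(m^{1/4})$, $d_F(y_{i-1},y_i)=\Oh(m^{1/4})$, and $S(y_i)\preceq\Upsilon S(y_k)$ for all $i,k$ are known in advance, where $\log\Upsilon=\Oh(1)$. Then frames at all these points can be computed in total time $\Oh(n^{9/4}+m^{1/4}\mathcal C)$.
\end{theorem}

\section{Correctness of path following}\label{sec:correct}
Call $y$ \emph{$(c,r)$-close} if $\Delta_c(y)\le r$ and $S(y_c)\preceq2nS(y)$. When $r\le n/2$, Fact~\ref{fact:sc}(a) and~\eqref{eq:barrier} also give $S(y)\preceq(2r+3)S(y_c)\preceq2nS(y_c)$. The divergence from such a point to $y_c$ can be much larger than $r$. The next lemma splits it into few pieces that are each at most $r$.

\begin{lemma}[Dyadic path to the center]\label{lem:dyadic}
Let $y$ be $(c,r)$-close with $1\le r\le n/2$. Put $c':=-\nabla F(y)$ and $z(u):=y_{c+u(c'-c)}$. Consecutive points of
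\[
 y=z(1),\ z(1/2),\ \ldots,\ z(2^{-N_{\rm d}}),\ z(0)=y_c
\]
have divergence at most $r$. Consequently, $d_F(y,y_c)\le(N_{\rm d}+1)\sqrt r$.
\end{lemma}
\begin{proof}
We express the gap and the divergences through $\psi(u):=(c-c')^\top z(u)$. The optimality condition $\nabla f_c(z(u))=u(c-c')$ gives
\[
 \psi'(u)=\|c-c'\|_{z(u),*}^2\ge0,\qquad\Delta_c(y)=\int_0^1u\psi'(u)\,du,\qquad\Div(z(u),z(v))=(u-v)(\psi(u)-\psi(v)).
\]
Hence $\Div(z(u),z(u/2))\le\int_{u/2}^uv\psi'(v)\,dv\le r$. For the last pair, monotonicity of $\psi$ gives $\Div(z(u),z(0))\le u\,\Div(y,y_c)$. By~\eqref{eq:barrier} and the two slack comparisons, each of $-\nabla F(y)[y_c-y]$ and $-\nabla F(y_c)[y-y_c]$ is at most $2n\nu$. Thus $\Div(y,y_c)\le4n\nu\le n^3$, and the last divergence is at most $1$. The distance bound follows from Fact~\ref{fact:sc}(d).
\end{proof}

\begin{theorem}[Correctness of a long step]\label{thm:center}
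Let $j\le j_{\max}$ and $r=\Lambda^j$. Suppose that $\lambda_{c_0}(y)\le1/100$ and $\Div(y_{c_0},y_c)\le r$ for some $c_0$. As long as frames are available and the randomized components succeed, the call $\textnormal{\textsc{Center}}(y,c,j)$ has the following properties.
\begin{itemize}
\item[(a)] Every call of \textnormal{\textsc{Step}} meets the hypotheses of Theorem~\ref{thm:step}, and there are $\Oh(1)$ such calls.
\item[(b)] Consecutive visited points have $d_F$-distance $\Oh(m^{1/4})$, and their slacks agree within a factor $4n^2$.
\item[(c)] The returned point has $\lambda_c\le1/100$.
\end{itemize}
\end{theorem}
\begin{proof}
We use induction on $j$, and treat the two loops of the procedure in turn.

\emph{The starting point.} Let $y^0$ be the input and $y^k$ the point after $k$ steps. Fact~\ref{fact:sc}(d) gives $\Delta_c(y_{c_0})\le r$ and $\|y_c-y_{c_0}\|_{y_{c_0}}\le2r$. Parts (b) and (c) of that fact then give $\Delta_c(y^0)\le2r$ and $\|y_c-y^0\|_{y^0}\le3r$.

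\emph{The model steps.} With $\varrho_k:=3C_1r(1+2\theta\sigma)^k$, we show for $k\le N_{\rm s}$ that
\begin{equation}\label{eq:invariant}
 \Delta_c(y^k)\le2r,\qquad\|L^{-1}(y_c-y^k)\|_2\le\varrho_k,\qquad S(y^k)\succeq(1-5\theta\sigma)^kS(y^0).
\end{equation}
The case $k=0$ follows from~\eqref{eq:frame}. Suppose that~\eqref{eq:invariant} holds for $k$. Since $N_{\rm s}\theta\sigma\le2\log\Lambda+1$, we have $\varrho_k\le\Gamma r$ and $S(y^k)\succeq S(y^0)/\Gamma$. Together with~\eqref{eq:frame}, the latter gives
\[
 \sum_aA(Le_a)S(y^k)^{-1}A(Le_a)\preceq\Gamma S(y^0)\preceq\Gamma^2S(y^k),
\]
that is, $\mathcal L_{S(y^k)}(LL^\top)\preceq\Gamma^2I$. So Theorem~\ref{thm:step} applies, and its three conclusions give~\eqref{eq:invariant} for $k+1$.

By~\eqref{eq:sos}, $\|B_{y_c-y^k}\|_\op\le\Gamma^2r\le n$ at $y^k$. Hence every $y^k$ is $(c,2r)$-close, and Lemma~\ref{lem:dyadic} proves (b) for these points. Iterating the descent bound shows that $\bar y:=y^{N_{\rm s}}$ has
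\[
 \Delta_c(\bar y)\le2r\,e^{-N_{\rm s}\theta\sigma}+r/\Lambda^2\le3r/\Lambda^2.
\]
If $j=0$, Fact~\ref{fact:sc}(a) now proves (c).

\emph{The recursion.} Let $j\ge1$. We have $\lambda_{c'}(\bar y)\le1/100$. Fact~\ref{fact:sc}(b) and (c) give $\Delta_c(y_{c'})\le3.3r/\Lambda^2+0.1\le\Lambda^{j-1}$, and also $S(y_c)\preceq(n+1)S(\bar y)\preceq2nS(y_{c'})$. So $y_{c'}$ is $(c,\Lambda^{j-1})$-close. By Lemma~\ref{lem:dyadic}, the centers of consecutive objectives in the second loop, starting from $c'$, have divergence at most $\Lambda^{j-1}$. The induction hypothesis thus applies to each recursive call in turn. The last call has objective $c$, which proves (c).

Finally, $j_{\max}\le1/\zeta$, so there are at most $2(N_{\rm d}+1)^{j}N_{\rm s}\le\Lambda$ steps.
\end{proof}

\section{Sketching the gradient matrix}\label{sec:sketch}
Like~\cite{sz26a}, we use the Hutch++ construction~\cite{mmmw21}. We need its tail bound far enough out to cover a net of nonlinear test matrices.

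\begin{lemma}[Column reduction]\label{lem:hutch}
Let $\|E\|_F^2\le w$, $x\ge1$ and $0<\vartheta\le1$. Using $O(1)$ products of $E$ and $E^\top$ with blocks of width $O(k)$, where $k=O(\ell+\sqrt{wx/r}/\vartheta)$, one can compute a matrix $E'$ with at most $3k$ columns that has the following property. Conditionally on one event of high probability, each fixed symmetric $\Theta$ with $\|\Theta\|_\op\le1$ satisfies
\[
 |\tr[\Theta(E'E'^\top-EE^\top)]|\le\vartheta(\|\Theta E\|_F^2+r)
\]
except with probability $2e^{-x}$.
\end{lemma}
\begin{proof}
Fact~\ref{fact:conc}(a), applied to $E^\top$, gives a matrix $P$ with at most $2k$ orthonormal columns such that $E_\perp:=E(I-PP^\top)$ has $\|E_\perp\|_\op^2=O(w/k)$. Let $E':=[EP\ \ E_\perp\mathsf G/\sqrt k]$ for a new Gaussian matrix $\mathsf G$ with $k$ columns. Fact~\ref{fact:conc}(b) with $H=E_\perp^\top\Theta E_\perp$ bounds the error by
\[
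 O\Bigl(\frac{\sqrt{wx}}k\|\Theta E\|_F+\frac{wx}{k^2}\Bigr)\le\vartheta\sqrt r\,\|\Theta E\|_F+\frac{\vartheta r}2.
\]
The AM--GM inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
We approximate $M$ in three stages and compose the errors on a net.

\emph{The net.} Every $X\in\mathcal X$ has $\|X\|_\op\le1$. Apart from $I$, the set $\mathcal X$ consists of four $O(1)$-Lipschitz images of subsets of the $m$-dimensional ball $\{h:\|B_h\|_\op\le n^2\}$. It therefore has an $n^{-C_0}$-net $\mathcal N\ni I$ of size $\exp(O(m\log n))$. Since $\tr[UU^\top]$ is controlled by the case $X=I$, passing from $\mathcal N$ to $\mathcal X$ adds a negligible error.

Write $M'\approx_\vartheta M''$ at $X$ if $|\tr[(M'-M'')X]|\le\vartheta(\tr[M''X^2]+r)$. Suppose that $M'\approx_\vartheta M''$ at $X$, and that $M''\approx_{\vartheta'}M$ at both $X$ and $X^2$, where $\vartheta'\le1$. Since $X^4\preceq X^2$, we get $\tr[M''X^2]+r\le2(\tr[MX^2]+r)$, and so $M'\approx_{2\vartheta+\vartheta'}M$ at $X$. We take $\vartheta:=\delta/6$.

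\emph{The weight.} The matrix $\widehat J=\mathsf KJ$ is a whitener of $\widehat S:=J^{-1}\mathsf K^{-2}J^{-\top}$. Apply Fact~\ref{fact:weight} to it with $\alpha s\eta=\vartheta^2/4$. If $\widehat M^{\rm LS}$ is the gradient matrix for $(\widehat S,\widehat J)$, then $\nabla\varphi_J(\mathsf K^{-2})=-\mathsf K\widehat M^{\rm LS}\mathsf K$. Integrating Fact~\ref{fact:ls}(a) and (b) from $I$ to $\mathsf K^{-2}$ shows that $\widehat M^{\rm LS}-\LS$ and $\dist(G_*(\widehat S),G_*(S(y)))$ are negligible. This proves the claim about $G$. Define $M_1\succeq0$ by
\[
 \tr[M_1X]:=\alpha\langle\mathcal F,(I\otimes X)\mathcal F\rangle+\tfrac mn\tr X.
\]
For $\|X\|_\op\le1$, expanding around $\mathcal F_*$ bounds $|\tr[(M_1-M)X]|$ by $\vartheta\tr[MX^2]^{1/2}+\vartheta^2/4$ and a negligible term. Hence $M_1\approx_\vartheta M$ at every such $X$.

\emph{Two reductions.} Apply Lemma~\ref{lem:hutch} to $E=\sqrt\alpha\,\mathcal F$, with $w=2(\nu+r)$, $x=\ell+\log|\mathcal N|$ and $\Theta=I\otimes X$, where $X$ ranges over the members of $\mathcal N$ and their squares. Then $k=\Oh(m/\sqrt r)$. Place the $m+1$ row blocks of $E'$ side by side to form $Y$, and put $M_2:=YY^\top+\frac mnI$. We get $M_2\approx_\vartheta M_1$, and so $M_2\approx_{3\vartheta}M$, at all these $X$. Apply the lemma again to $E=[Y\ \ \sqrt{m/n}\,I]$, with $\Theta=X\in\mathcal N$, and call the result $U$. Then $UU^\top\approx_{5\vartheta}M$ on $\mathcal N$. In both applications, the case $X=I$ of the preceding stage gives $\|E\|_F^2\le w$.

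\emph{Cost.} The matrix $Y$ has $\Oh(m^2)$ columns and all other blocks have $\Oh(m)$ columns. Thus the products and orthogonalizations cost $\Oh(\mathcal C)$.
\end{proof}

\section{Minimizing the model with sampled constraints}\label{sec:step}
Let $\widehat\mu$ and $\widehat\chi$ be the functions~\eqref{eq:model} with $UU^\top$ in place of $M$. Sections~\ref{sec:lift} and~\ref{sec:accel} minimize $\widehat\mu$ under the following assumptions, for parameters $1\le R\le n^2$ and $n^{-O(1)}\le\delta\le\sigma$. Section~\ref{sec:stepproof} finds coordinates in which they hold.
\begin{itemize}
\item[(A1)] $\sum_aB_a^2\preceq I$, and $\|B_hU\|_F^2\le2R\|h\|_2^2$ for all $h$.
\item[(A2)] For every $w$, we can draw a symmetric random matrix with mean $B_w$ and norm at most $\|w\|_2$.
\item[(A3)] If $\|h\|_2\le R$ and $B_h\succeq-\frac12I$, then $\widehat\chi(h)\le9(\widehat\mu(h)+R)$.
\item[(A4)] Some $h_*$ satisfies $\|h_*\|_2\le R$, $B_{h_*}\succeq-\sigma I$ and $\widehat\mu(h_*)\le R$.
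\end{itemize}

\subsection{A jointly convex extension}\label{sec:lift}
A \emph{state} is a pair $x=(h,Z)$, in which the symmetric matrix $Z$ is an estimate of $B_h$. We use the norm $\|x\|:=\max\{\|h\|_2,\|Z\|_\op\}$. Let $g_a:=c_a-\tr[U^\top B_aU]$ and $p:=\lceil\sigma^{-1}\log(30nR/\delta)\rceil$. For $Z\succ-I$, define
\begin{gather*}
 W:=(I+Z)^{-1},\qquad V:=WB_hU,\\
 \Psi_0(x):=g^\top h+\langle B_hU,WB_hU\rangle,\qquad\pi(Z):=(1-2\sigma)^p\tr[W^p],\qquad\Psi:=\Psi_0+\pi.
\end{gather*}
Since $X_h=B_h-B_h(I+B_h)^{-1}B_h$, we have $\Psi_0(h,B_h)=\widehat\mu(h)$. The choice of $p$ gives
\begin{equation}\label{eq:penalty}
 Z\succeq-\sigma I\ \Longrightarrow\ \pi(Z)\le\delta,\qquad\qquad\pi(Z)\le30R\ \Longrightarrow\ Z\succeq-3\sigma I.
\end{equation}
The derivatives in a direction $(v,E)$ are
\begin{align}
 \nabla\Psi&=g^\top v+2\langle V,B_vU\rangle-\langle\mathsf N,E\rangle,\qquad\mathsf N:=VV^\top+p(1-2\sigma)^pW^{p+1}\succeq0,\label{eq:first}\\
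 \nabla^2\Psi&=2\|W^{1/2}(B_vU-EV)\|_F^2+p(1-2\sigma)^p\sum_{i=1}^{p+1}\tr[W^iEW^{p+2-i}E].\label{eq:second}
\end{align}
In particular, $\Psi$ is convex. Call a state \emph{good} if
\[
 \|h\|_2\le R,\qquad Z\succeq-\tfrac14I,\qquad\|Z-B_h\|_\op\le\delta,\qquad\Psi(x)+R\le30R.
\]

\begin{lemma}[Local properties of the extension]\label{lem:local}\leavevmode
\begin{itemize}
\item[(a)] If $\|h\|_2\le R$, $Z\succeq-\frac14I$ and $\|Z-B_h\|_\op\le2\delta$, then
\[
 \Psi_0(x)+R\ge(1-20\delta)(\widehat\mu(h)+R)\ge\|V\|_F^2/20.
\]
\item[(b)] A good state has $Z\succeq-3\sigma I$. Every state within distance $1/(10p)$ of a good state satisfies $Z\succeq-\frac14I$, $\tr\mathsf N=O(pR)$, and $\nabla^2\Psi[e,e]\le H\|e\|^2$ for all $e$. Here $H:=C_2p^2R$ for an absolute constant $C_2\ge100$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part (a).} Put $E:=Z-B_h$ and $V_0:=X_hU$, so that $\|V_0\|_F^2=\widehat\chi(h)$. The resolvent identity gives $V=V_0-WEV_0$ and $\Psi_0(x)-\widehat\mu(h)=-\langle V,EV_0\rangle$. Hence $\|V\|_F\le1.03\|V_0\|_F$ and $|\Psi_0(x)-\widehat\mu(h)|\le2.1\delta\,\widehat\chi(h)$. Both inequalities now follow from (A3).

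\emph{Part (b).} By (a), a good state has $\|V\|_F^2\le600R$ and $\pi(Z)\le30R$. So $Z\succeq-3\sigma I$ by~\eqref{eq:penalty}. Move by $(v,E)$ of norm at most $1/(10p)$, and mark the new quantities by primes. Then $I+Z'\succeq(1-\frac1{5p})(I+Z)$, which gives $Z'\succeq-\frac14I$ and $\pi(Z')\le2\pi(Z)$. Also $V'=V+W'(B_vU-EV)$, so $\|V'\|_F^2=O(R)$ by (A1). This bounds $\tr\mathsf N'$. Each trace in~\eqref{eq:second} is at most $\|E\|_\op^2\tr[W^{p+2}]$ by H\"older's inequality, and together with (A1) this bounds the Hessian.
\end{proof}

\subsection{An accelerated iteration}\label{sec:accel}
For a large absolute constant $C_3$, let
\[
 \tau:=\delta/H,\qquad\eta:=\tau R,\qquad K:=\lceil1/(\tau\delta)\rceil,\qquad N_{\rm b}:=\lceil C_3R\ell/\delta^2\rceil.
\]
Each occurrence of $\widetilde B(w)$ denotes the average of $N_{\rm b}$ new samples from (A2). Define $\mathsf g(x)\in\R^m$ by $\mathsf g(x)^\top v=\nabla\Psi(x)[(v,B_v)]$. Using new standard Gaussian vectors $z_1,\ldots,z_{N_{\rm b}}$, we estimate it by
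\[
 \widetilde{\mathsf g}(x)_a:=g_a+2\langle V,B_aU\rangle-\frac1{N_{\rm b}}\sum_i\langle\mathsf Nz_i,B_az_i\rangle.
\]
This estimate is unbiased by~\eqref{eq:first}. By (A1), its mean squared error is at most
\begin{equation}\label{eq:variance}
 \frac2{N_{\rm b}}\sum_a\|B_a\mathsf N\|_F^2\le\frac{2(\tr\mathsf N)^2}{N_{\rm b}}.
\end{equation}
The implementation adds negligible errors to the mean and to this bound, and the analysis allows for them. Starting from $x_0=(0,0)$ and $w_0=0$, iterate for $k=0,\ldots,K-1$:
\begin{equation}\label{eq:iteration}
\begin{aligned}
 x_k^\circ&:=(1-\tau)x_k+\tau\bigl(w_k,\widetilde B(w_k)\bigr),\\
 w_{k+1}&:=\text{the projection of }w_k-\eta\,\widetilde{\mathsf g}(x_k^\circ)\text{ onto }\{w:\|w\|_2\le R\},\\
 x_{k+1}&:=x_k^\circ+\tau\bigl(v_k,\widetilde B(v_k)\bigr),\qquad v_k:=w_{k+1}-w_k.
\end{aligned}
\end{equation}
Write $x_k=(h_k,Z_k)$. By induction, $\|h_k\|_2\le R$ and $\|Z_k\|_\op\le3R$. Hence $x_k^\circ$ and $x_{k+1}$ lie within distance $6\tau R\le\min\{\delta,1/(10p)\}$ of $x_k$. Put $x_*:=(h_*,B_{h_*})$ and
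\[
 \mathcal E_k:=\Psi(x_k)+R+\frac{\|w_k-h_*\|_2^2}{2R}.
\]

\begin{lemma}[One iteration]\label{lem:one}
If $x_k$ is good, then, conditionally on the past,
\[
 \E[\mathcal E_{k+1}]\le\mathcal E_k-\tau(\Psi(x_k)-\Psi(x_*))+\tau\delta R.
\]
\end{lemma}
\begin{proof}
We combine one inequality for each line of~\eqref{eq:iteration}. Lemma~\ref{lem:local}(b) applies along all the moves of this iteration. Write $\mathsf g:=\mathsf g(x_k^\circ)$, $\widetilde{\mathsf g}:=\widetilde{\mathsf g}(x_k^\circ)$ and $E_k:=\widetilde B(w_k)-B_{w_k}$.

The gradient inequalities at $x_k^\circ$ towards $x_k$ and $x_*$ give
\[
 \Psi(x_k^\circ)\le(1-\tau)\Psi(x_k)+\tau\Psi(x_*)+\tau\mathsf g^\top(w_k-h_*)+\tau\nabla\Psi(x_k^\circ)[(0,E_k)].
\]
The point $x_k^\circ-\tau(0,E_k)$ is determined by the past, and $E_k$ has mean zero. Comparing with the gradient at that point bounds the expectation of the last term by $H\tau^2\E\|E_k\|_\op^2$.

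The optimality condition of the projection and Young's inequality give
\[
 \mathsf g^\top(w_{k+1}-h_*)\le\frac{\|w_k-h_*\|_2^2-\|w_{k+1}-h_*\|_2^2}{2\eta}-\frac{\|v_k\|_2^2}{4\eta}+\eta\|\mathsf g-\widetilde{\mathsf g}\|_2^2+(\mathsf g-\widetilde{\mathsf g})^\top(w_k-h_*).
\]
Finally, $\|(v_k,\widetilde B(v_k))\|=\|v_k\|_2$, so averaging over the last sample gives
\[
 \E\,\Psi(x_{k+1})\le\Psi(x_k^\circ)+\tau\mathsf g^\top v_k+\tfrac12H\tau^2\|v_k\|_2^2.
\]
Add the first and third inequalities to $\tau$ times the second. The coefficient of $\|v_k\|_2^2$ is $H\tau^2/2-1/(4R)\le0$. In expectation, the remaining error is $\tau$ times
\[
 H\tau\,\E\|E_k\|_\op^2+\eta\,\E\|\mathsf g-\widetilde{\mathsf g}\|_2^2+\text{(negligible bias)}.
\]
Fact~\ref{fact:conc}(c) gives $\E\|E_k\|_\op^2=O(R^2\log n/N_{\rm b})$, and~\eqref{eq:variance} is $O(p^2R^2/N_{\rm b})$. Since $H\tau=\delta$ and $\eta=\delta/(C_2p^2)$, the sum is at most $\delta R$.
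\end{proof}

\begin{lemma}[Minimizing the sketched model]\label{lem:inner}
From $\ell$ independent runs of~\eqref{eq:iteration}, one can select a vector $h$ such that, with high probability,
\[
 \|h\|_2\le R,\qquad B_h\succeq-5\sigma I,\qquad\widehat\mu(h)\le\widehat\mu(h_*)+200\delta R.
\]
The selection needs the values $\Psi_0(x_k)$ up to negligible error and $O(R\ell/\sigma)$ products of each $Z_k$ with a vector.
\end{lemma}
\begin{proof}
We bound the sampling error, show that a run visits a nearly optimal good state, and then select among the visited states.

\emph{The sampled slack.} The difference $Z_k-B_{h_k}$ is a sum of martingale differences. Iteration $i<k$ contributes $2N_{\rm b}$ of them, each of norm at most $4R\tau(1-\tau)^{k-1-i}/N_{\rm b}$. The squares of these bounds sum to at most $32R^2\tau/N_{\rm b}\le32R/N_{\rm b}$. By Fact~\ref{fact:conc}(c), with high probability,
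\begin{equation}\label{eq:drift}
 \|Z_k-B_{h_k}\|_\op\le\delta\qquad\text{for all $k\le K$ in all runs.}
\end{equation}

\emph{A stopped supermartingale.} In one run, let $k_*$ be the first index at which~\eqref{eq:drift} fails, or $\mathcal E_k>30R$, or
\begin{equation}\label{eq:success}
 \Psi(x_k)\le\Psi(x_*)+100\delta R.
\end{equation}
By induction and Lemma~\ref{lem:local}(b), every $x_k$ with $k<k_*$ is good. One iteration increases $\|Z-B_h\|_\op$ by at most $6\tau R\le\delta$. So Lemma~\ref{lem:local}(a) gives $\mathcal E_k\ge0$ for all $k\le k_*$. By Lemma~\ref{lem:one}, the process $\mathcal E_k+99\tau\delta Rk$, stopped at $k_*$, is a nonnegative supermartingale. It starts at $\mathcal E_0\le\delta+R+R/2\le3R$.

With probability at least $9/10$, this process never exceeds $30R$. In that case $k_*<K$ and $\mathcal E_{k_*}\le30R$. If~\eqref{eq:drift} also holds, then $x_{k_*}$ is good and satisfies~\eqref{eq:success}. Thus, with high probability, one of the $\ell$ runs contains such a state.

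\emph{Selection.} For each state, the matrix $P:=(3RI-Z_k)/(3R+3.5\sigma)$ is positive semidefinite. Its norm is at most $1-\sigma/(7R)$ if $Z_k\succeq-3\sigma I$, and at least $1+\sigma/(7R)$ if $Z_k\not\succeq-4\sigma I$. Draw a Gaussian vector $z$ and accept the state if $\|P^iz\|_2\le1$, for a sufficiently large $i=O(R\ell/\sigma)$. With high probability, all states of the first kind are accepted and all states of the second kind are rejected.

Return the accepted state $(h,Z)$ with the least computed value of $\Psi_0$. By~\eqref{eq:drift}, $B_h\succeq-5\sigma I$. The good state found above is accepted. Since $\pi\ge0$, Lemma~\ref{lem:local}(a), \eqref{eq:success} and~\eqref{eq:penalty} give
\[
 (1-20\delta)(\widehat\mu(h)+R)\le\Psi_0(h,Z)+R\le\widehat\mu(h_*)+R+102\delta R.
\]
By (A4), this implies $\widehat\mu(h)+R\le4R$. Substituting this bound back proves the claim.
\end{proof}

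\subsection{Proof of the step guarantee}\label{sec:stepproof}
\begin{proof}[Proof of Theorem~\ref{thm:step}]
We choose a Euclidean norm for which (A1)--(A4) hold, apply Lemma~\ref{lem:inner}, and count the work. Put
\[
 \gamma:=\Gamma\Lambda\sqrt\ell,\qquad R:=2\gamma\sigma\varrho,\qquad\delta:=\frac{\sigma r}{300\Lambda^2R}.
\]
Then $\Lambda r\le R\le n^2$, $R=\Oh(r)$ and $1/\delta=\Oh(1)$. Obtain $U$ from Theorem~\ref{thm:sketch} with these $r$ and $\delta$, and define
\[
 \|h\|_\star^2:=\gamma^2\|L^{-1}h\|_2^2+\|\widehat JA(h)\widehat J^\top U\|_F^2/R.
\]
We run the iteration in coordinates that are orthonormal for $\|\cdot\|_\star$. The first term and the monotonicity of $\mathcal L_{S(y)}$ give $\sum_aB_a^2\preceq(\Gamma/\gamma)^2I$ in these coordinates. The matrices $\widehat JA(h)\widehat J^\top U$ and $B_hU$ differ by a negligible multiple of $\|h\|_\star$. So (A1) holds.

\emph{The sampler.} We use a randomized Hadamard transform~\cite{ac09}. Pad the list $A(Le_a)$ with zeros to a length $m'<2m$ that is a power of two. Let $\mathsf O$ be the orthogonal Hadamard matrix of order $m'$ with random column signs, and compute
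\[
 A'_i:=\sum_a\mathsf O_{ia}A(Le_a)\qquad(i\in[m'])
\]
by the fast transform, in time $O(mn^2\log(2m))$. Each $JA'_iJ^\top$ is a sum of randomly signed terms whose squares add up to at most $\Gamma^2I/m'$. By Fact~\ref{fact:conc}(c), with high probability they all have norm at most $\gamma/\sqrt{m'}$.

Given $w\ne0$, pad $L^{-1}w$ and put $z:=\mathsf OL^{-1}w$, so that $A(w)=\sum_iz_iA'_i$. Draw $i$ with probability $|z_i|/\|z\|_1$, and output $\|z\|_1\operatorname{sign}(z_i)JA'_iJ^\top$. This matrix has mean $B_w$ and norm at most $\gamma\|z\|_2\le\|w\|_\star$, which proves (A2).

\emph{The sketched model.} Let $\|h\|_\star\le R$ and $B_h\succeq-\frac12I$. Then $B_h\preceq n^2I$, and~\eqref{eq:sketch} gives
\begin{equation}\label{eq:modelerror}
 |\widehat\mu(h)-\mu(h)|,\ |\widehat\chi(h)-\chi(h)|\le\delta(\chi(h)+r).
\end{equation}
With Lemma~\ref{lem:model}(a), this yields $0\le(1-8\delta)\chi(h)\le8\widehat\mu(h)+17r/\theta$. Therefore $\widehat\chi(h)\le\frac98(8\widehat\mu(h)+17r/\theta)+r\le9(\widehat\mu(h)+R)$, which is (A3).

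\emph{The comparison point.} Let $h_*:=\sigma(y_c-y)$. Feasibility of $y_c$ gives $B_{h_*}\succeq-\sigma I$, and~\eqref{eq:sos} gives $\|B_{y_c-y}\|_\op\le\Gamma\varrho\le n$. So~\eqref{eq:modelerror} holds at $h_*$. Lemma~\ref{lem:model} gives $\mu(h_*)\le-\sigma\Delta_c(y)$ and $\chi(h_*)\le16r/\theta$. Hence
\[
 \widehat\mu(h_*)\le-\sigma\Delta_c(y)+\delta R,\qquad\widehat\chi(h_*)\le R.
\]
Since $B_{h_*}U=(I+B_{h_*})X_{h_*}U$ and $1+\|B_{h_*}\|_\op\le2R/\Lambda$, we get $\|B_{h_*}U\|_F^2/R\le4R^2/\Lambda^2$. Also $\gamma\|L^{-1}h_*\|_2\le R/2$. Thus $\|h_*\|_\star\le R$, and (A4) holds.

\emph{The output.} Lemma~\ref{lem:inner} returns $h$ with $\|L^{-1}h\|_2\le R/\gamma=2\sigma\varrho$ and $B_h\succeq-5\sigma I$. By~\eqref{eq:modelerror},
\[
 \mu(h)-\chi(h)/8\le\widehat\mu(h)+\delta r\le-\sigma\Delta_c(y)+300\delta R=-\sigma\Delta_c(y)+\sigma r/\Lambda^2.
\]
Lemma~\ref{lem:model}(a) gives the descent bound.

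\emph{Implementation.} We store $Z_k$ as $JZ'_kJ^\top$, where $Z'_k$ is an explicit combination of the $A'_i$. Adding one sample thus costs $O(n^2)$. To apply $W$, we use a Chebyshev approximation of $1/(1+z)$ on $[-1/2,4R]$ with relative error $n^{-C_0}$ and degree $O(\sqrt R\log n)$. This polynomial also defines the iteration when it leaves the good states. Near good states, using it together with $\widehat J$ changes $g$, $V$, $\mathsf N$ and the $B_a$ by negligible amounts. The same holds for $\Psi_0$ at accepted states. These are the errors allowed above.

\emph{Cost.} We have $K,N_{\rm b}=\Oh(r)$ and $r^2=\Oh(m)$, and $U$ has $q=\Oh(m/\sqrt r)$ columns. All runs together use $\Oh(m)$ Gaussian probes, each in one iteration only. We draw them in advance, and compute all $B_az_i$, all $B_aU$ and the change of coordinates in time $\Oh(\mathcal C)$. The remaining work is as follows, up to $\Oh(1)$ factors.
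\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
adding the samples to $Z'_k$ & $KN_{\rm b}n^2=\Oh(mn^2)$\\
applying $W$ to $B_hU$ and to the probes & $K\sqrt R\,\Tmat(n,n,m)=\Oh(m^{3/4}\cdot n^2m^{1/4})$\\
forming $B_hU$ and the pairings in $\widetilde{\mathsf g}$ & $Kmn(q+N_{\rm b})=\Oh(nm^{9/4})$\\
sampling probabilities and selection & $K(m^2+Rn^2)=\Oh(mn^2)$\\
\bottomrule
\end{tabular}
\end{center}
The total is $\Oh(\mathcal C+nm^{9/4})$.
\end{proof}

\section{Frame maintenance}\label{sec:frame}
One procedure maintains both the whitener of the slack and the basis of the constraints.

\begin{lemma}[Lazy whitening]\label{lem:lazy}
Let $S_0,\ldots,S_N\succ0$ have order $d\le n$ and be revealed one at a time, possibly adaptively. Suppose that $\dist(S_{i-1},S_i)\le d_0$ and $S_i\preceq\Upsilon S_k$ for all $i,k$, where $d_0\ge1$ and $\log(N\Upsilon)=\Oh(1)$. With high probability, explicit rough whiteners $J_i$ of all $S_i$ can be computed in total time
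\[
 \Oh(d^{9/4}+Nd^2+Nd_0d^{7/4}).
\]
For a fixed $\mathsf A\in\R^{d\times d'}$ with $d'\ge d$, all products $J_i\mathsf A$ can be computed in $d'/d$ times this bound.
\end{lemma}
\begin{proof}
We construct a low-rank update that nearly preserves $JSJ^\top$ under a small change of $S$, chain such updates along a segment, and schedule the segments by a binary counter. Let $0<\vartheta<1/10$ be a tolerance fixed below.

\emph{A small change.} Let $J$ be a rough whitener of $S$. Suppose that $(1-2\vartheta)S\preceq S'\preceq(1+2\vartheta)S$ and $\dist(S,S')\le d_1$, where $d_1\ge1$. Put $\Sigma:=JSJ^\top$ and $E:=J(S'-S)J^\top$. Then $\|E\|_\op\le4\vartheta$ and $\|E\|_F\le4d_1$. Fact~\ref{fact:conc}(a) gives a projector $\Pi$ of rank $k=O(\ell+d_1^2/\vartheta^4)$ with $\|(I-\Pi)E\|_\op\le\vartheta^2$. If this rank exceeds $d$, we take $\Pi=I$ and $k=d$. Let $P$ be a polynomial in $\Sigma$ of degree $O(\log(1/\vartheta))$ with $\|P\Sigma-I\|_\op\le\vartheta$, and set
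\[
 J':=(I-\tfrac12\Pi EP)J.
\]
Since $\Pi EP\Sigma=E+O(\vartheta^2)$ in operator norm,
\[
 J'S'J'^\top=\Sigma+E-\tfrac12(\Pi EP\Sigma+\Sigma PE\Pi)+O(\vartheta^2)=\Sigma+O(\vartheta^2).
\]
The matrices $\Sigma$, $E$ and $P$ are applied only to blocks of width $k$. So the update costs $O(\log(1/\vartheta)\Tmat(d,d,k))$, and updating $J\mathsf A$ costs $O((d'/d)\Tmat(d,d,k))$.

\emph{A segment.} Let $S,S'$ be two of the given matrices, with $\dist(S,S')\le d_1$, and put $S_u:=(1-u)S+uS'$. Take the grid consisting of $0$, the numbers $\vartheta\Upsilon^{-1}(1+\vartheta)^i<1/2$ for $i\ge0$, the number $1/2$, and their reflections under $u\mapsto1-u$. It has $O(\vartheta^{-1}\log(\Upsilon/\vartheta))$ points. Consecutive $S_u$ agree within factors $1\pm2\vartheta$, because $\pm u(S'-S)\preceq S_u$ for $u\le1/2$, and symmetrically for $u\ge1/2$. They also have distance at most $d_1$, because each eigenvalue of $S^{-1}S_u$ is monotone in $u$. Applying the small update along the grid therefore changes $JSJ^\top$ by $O(\vartheta\log(\Upsilon/\vartheta))$ in total.

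\emph{The schedule.} Compute $J_0$ by a Cholesky factorization. For $i\ge1$, let $2^j$ be the largest power of two dividing $i$. Obtain $J_i$ from $J_{i-2^j}$ along one segment, with $d_1=2^jd_0$. Each $J_i$ is separated from $J_0$ by at most $\log_2(2N)$ segments. So some $\vartheta$ with $1/\vartheta=\Oh(1)$ keeps $\|JSJ^\top-I\|_\op\le1/2$ at all times, including the intermediate updates. At most $N/2^j$ indices have level $j$, and by Fact~\ref{fact:mm} each of them costs $\Oh(d^2+d^{7/4}2^jd_0)$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
We apply Lemma~\ref{lem:lazy} once to the slacks and once to the inverse weights.

\emph{The slacks.} Forming all $S(y_i)$ costs $O(Nmn^2)$. By~\eqref{eq:motion}, we may take $d=n$ and $d_0=\Oh(\sqrt{n/m}\,m^{1/4})$. Then $Nd_0=\Oh(\sqrt n)$, and the rough whiteners cost $\Oh(n^{9/4}+n^2m^{1/4})$.

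\emph{The bases.} At each point, Theorem~\ref{thm:sketch} gives a weight $G_i$ in time $\Oh(\mathcal C)$. By~\eqref{eq:motion}, consecutive weights have distance $\Oh(m^{1/4})$. By~\eqref{eq:sos} and Fact~\ref{fact:ls}(c),
\[
 \tfrac13\|B_h\|_\op^2\le h^\top G_*^{-1}h\le O(m)\|B_h\|_\op^2.
\]
The norm $\|B_h\|_\op$ changes by a factor at most $\Upsilon$ between visited points. So any two weights agree within a factor $O(m\Upsilon^2)$.

Apply Lemma~\ref{lem:lazy} to the matrices $G_i^{-1}$, with $d=m$ and with $\mathsf A$ the $m\times n^2$ matrix whose rows are the vectorized constraint matrices. This costs $\Oh((n^2/m)m^{9/4})=\Oh(n^2m^{5/4})$. Its outputs $T_i$ satisfy $\frac12G_i\preceq T_i^\top T_i\preceq2G_i$. By Fact~\ref{fact:ls}(c), the matrix $L:=T_i^\top/5$ satisfies~\eqref{eq:frame}, and the rows of $T_i\mathsf A/5$ are the matrices $A(Le_a)$.
\end{proof}

\section{Putting the components together}\label{sec:together}
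\subsection{Preprocessing and postprocessing}
We use the following two results of~\cite{sz26a}. Neither depends on the choice of barrier.

\begin{fact}[{Auxiliary SDP~\cite[Lemmas~15.1 and~16.4]{sz26a}}]\label{fact:aux}
Under the hypotheses of Theorem~\ref{thm:main}, one can construct in time $O(mn^2)$ an SDP with $m+1$ dual variables, slack $\overline S$ of order $n+2m+2$, and dual objective $c$, with the following properties. Its constraint matrices are linearly independent and have trivial common kernel. The norms of its data and a known bound $D_\Omega$ on the diameter of its dual domain are $\kappa^{O(1)}$. An explicit point $u_0$ has $\overline S(u_0)\succeq I$.

Moreover, let $u$ be strictly feasible and within $\epsilon/64$ of the dual optimum. Let $\overline X\succeq0$ satisfy $\langle\overline S(u),\overline X\rangle\le\epsilon/8$ and have primal residual at most $\epsilon/(16B)$ in $\ell_1$-norm. Then the first $m$ coordinates of $u$ and the leading $n\times n$ block of $\overline X$ satisfy~\eqref{eq:output}.
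\end{fact}

\begin{fact}[{Correction by congruences~\cite[Lemma~16.3]{sz26a}}]\label{fact:recover}
Let $M_0\succeq0$, and suppose that the quadratic form $Q_0[w]:=\tr[M_0B_w^2]$ is positive definite with $\|B_w\|_\op^2\le36\,Q_0[w]$. Given a vector $\bar c$, put $M(w):=(I+B_w)M_0(I+B_w)$ and $\mathsf e(w)_i:=\tr[B_iM(w)]-\bar c_i$. If $\|\mathsf e(0)\|_{Q_0^{-1}}\le10^{-4}$, then the iterates $w_0=0$, $w_{i+1}=w_i-\frac12Q_0^{-1}\mathsf e(w_i)$ satisfy $\tr M(w_i)\le1.02\tr M_0$ and $\|\mathsf e(w_i)\|_{Q_0^{-1}}\le4^{-i}$.
\end{fact}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg:center} along a list of objectives for the auxiliary SDP and recover a primal solution at the end. Below, $m$, $n$ and $S$ refer to the auxiliary SDP. This changes $m$, $n$ and $\mathcal C$ by constant factors.

\emph{The objectives.} Compute $\widehat g$ at $u_0$ as in~\eqref{eq:gradient}, and put $c_0:=-\widehat g$. Then $\lambda_{c_0}(u_0)\le1/100$. Since $S(u_0)\succeq I$ and $\|U\|_F^2\le2\nu$, we have $\|c_0\|_2=\kappa^{O(1)}$. Let
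\[
 t_0:=\frac1{1+D_\Omega\|c-c_0\|_2},\qquad t_1:=\frac{128\nu}\epsilon,\qquad\gamma_t:=\frac{m^{1/4}}{\sqrt\nu}.
\]
The list consists of the objectives $tc_0$, with $t$ decreasing from $1$ to $t_0$, followed by $tc$, with $t$ increasing from $t_0$ to $t_1$. Consecutive multipliers differ by the factor $1+\gamma_t$, or by less at the end of a range. The list has $O(\gamma_t^{-1}\log\kappa)=\Oh(m^{1/4})$ entries.

Consecutive centers have divergence at most $\sqrt m\le\Lambda^{j_{\max}}$. This follows from Fact~\ref{fact:sc}(e) within each range, and from $\Div(y_{t_0c_0},y_{t_0c})\le t_0\|c-c_0\|_2D_\Omega\le1$ between the ranges. Starting from $u_0$, call \textsc{Center} with $j=j_{\max}$ for each objective in turn.

\emph{The frames.} We check the hypotheses of Theorem~\ref{thm:frame}. Theorem~\ref{thm:center} bounds the number of visited points, and the distance between consecutive ones, by $\Oh(m^{1/4})$. All objectives in the list have norm $\kappa^{O(1)}$, so any two of their centers have divergence $\kappa^{O(1)}$. By Fact~\ref{fact:sc}(d), their slacks agree within a factor $\kappa^{O(1)}$. Every visited point is $\Oh(1)$ steps away from a point within local distance $1/50$ of such a center, and each step changes the slack by a factor at most $4n^2$. So $\log\Upsilon=\Oh(1)$.

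These bounds for a new point use only the frames at earlier points. By induction over the visited points and a union bound, all components succeed with probability at least $1-\beta$. The algorithm stops if it exceeds its time bound or meets an undefined operation, which happens only after a failure. The final point $u$ has $\lambda_{t_1c}(u)\le1/100$. By Fact~\ref{fact:sc}(b), it is within $\epsilon/64$ of the optimum.

\emph{The primal solution.} Compute an exact whitener $J$ of $S(u)$ and a matrix $U$ satisfying~\eqref{eq:gradient}. Apply Fact~\ref{fact:recover} with $M_0:=UU^\top/\alpha$ and $\bar c:=t_1c/\alpha$. By~\eqref{eq:barrier} and~\eqref{eq:gradient}, $\|B_w\|_\op^2\le10Q_0[w]$ and $\nabla^2F(u)\preceq3s\alpha Q_0$. Since $\mathsf e(0)=-(\widehat g+t_1c)/\alpha$,
\[
 \|\mathsf e(0)\|_{Q_0^{-1}}\le0.012\sqrt{3s/\alpha}\le10^{-4}.
\]
The matrix $\overline X:=(\alpha/t_1)J^\top M(w_i)J$ is positive semidefinite, and $\langle S(u),\overline X\rangle\le3\nu/t_1\le\epsilon/8$. Its primal residual is $(\alpha/t_1)\mathsf e(w_i)$. The comparison of centers above gives $S(u)\succeq\kappa^{-O(1)}I$, and so $\|Q_0\|_\op=\kappa^{O(1)}$. Hence $i=O(\log\kappa)$ iterations bring the residual below $\epsilon/(16B)$. Fact~\ref{fact:aux} now gives~\eqref{eq:output}.

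\emph{Total running time.} The steps and gradient estimates cost $\Oh(m^{1/4}(\mathcal C+nm^{9/4}))$, and the frames cost $\Oh(n^{9/4}+m^{1/4}\mathcal C)$. Recovery costs $\Oh(n^{9/4}+\mathcal C)$, since each of its iterations makes $O(1)$ passes and square products. By Fact~\ref{fact:mm}, the total is
\[
 \Oh\bigl(n^{9/4}+n^{2+\xi(a)}m^{5/4}+nm^{5/2}\bigr).
\]
Dividing $\zeta$ by a sufficiently large absolute constant completes the proof.
\end{proof}

\begin{thebibliography}{MMMW21}
\small
\bibitem[AC09]{ac09} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
\bibitem[CJJS24]{cjjs24} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem[CJST19]{cjst19} Y.~Carmon, Y.~Jin, A.~Sidford and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
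\bibitem[GK95]{gk95} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.}, 1995.
\bibitem[GW95]{gw95} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem[HJS$^+$22]{hjstz22} B.~Huang, S.~Jiang, Z.~Song, R.~Tao and R.~Zhang. Solving SDP faster: A robust IPM framework and efficient implementation. \emph{FOCS}, 2022.
\bibitem[HMT11]{hmt11} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem[JKL$^+$20]{jklps20} H.~Jiang, T.~Kathuria, Y.~T.~Lee, S.~Padmanabhan and Z.~Song. A faster interior point method for semidefinite programming. \emph{FOCS}, 2020.
\bibitem[JKZ26]{jkz26} S.~Jiang, R.~Kyng and G.~Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
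\bibitem[JLSW20]{jlsw20} H.~Jiang, Y.~T.~Lee, Z.~Song and S.~C.~Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. \emph{STOC}, 2020.
\bibitem[Lan12]{lan12} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem[LR83]{lr83} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 1983.
\bibitem[LS19]{ls19} Y.~T.~Lee and A.~Sidford. Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.
\bibitem[LSW15]{lsw15} Y.~T.~Lee, A.~Sidford and S.~C.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem[LV21]{lv21} Y.~T.~Lee and S.~Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.
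\bibitem[MMMW21]{mmmw21} R.~Meyer, C.~Musco, C.~Musco and D.~Woodruff. Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem[Nes18]{nes18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[NN94]{nn94} Y.~Nesterov and A.~Nemirovski. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[NT02]{nt02} Y.~Nesterov and M.~Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. \emph{Found. Comput. Math.}, 2002.
\bibitem[Ope26]{ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
\bibitem[Per23]{per23} F.~Permenter. A geodesic interior-point method for linear optimization over symmetric cones. \emph{SIAM J. Optim.}, 2023.
\bibitem[SZ26a]{sz26a} Z.~Song and R.~Zhang. A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
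\bibitem[SZ26b]{sz26b} Z.~Song and R.~Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.
\bibitem[Tro12]{tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Uzn26]{uzn26} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
\end{thebibliography}
\end{document}
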